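# How much can overlap help? Sharp limits for exponential smoothing of temporally aggregated demand

Claude

*Autonomous unpublished manuscript*

## Abstract

Demand over the next $m$ periods can be forecast from overlapping or from non-overlapping $m$-period totals. Rostami-Tabar, Babai and Syntetos compared the two approaches numerically, for ARMA(1,1) demand and a history of $N$ periods, and found a modest average advantage for overlap. We determine how large that advantage can be. As in their study, exponential smoothing starts from the oldest total and each approach uses its best smoothing constant. Let $R$ be the ratio of the non-overlapping to the overlapping mean squared error, and let $N\ge2m$ be a multiple of $m$. Over ARMA(1,1) demand and all such $m$ and $N$, the supremum of $R$ is $9/4$. Over all stationary demand it is $1/\sin^2(\pi/m)$, for each $m\ge12$ and each such $N$. In the other direction $R>1/4$, and no larger constant holds for all history lengths. If $N>2m$ is not a multiple of $m$, either approach can beat the other by an arbitrarily large factor. For arbitrary weighted averages of an unlimited stationary history, the supremum of the gain from overlap is $m^2$.

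**Keywords:** Temporal Aggregation; Overlapping Totals; Exponential Smoothing; Finite History; Worst-Case Bounds

## 1. Introduction

Stock control calls for a forecast of total demand over a lead time of $m$ periods. One way to obtain it is to smooth past $m$-period totals. A history of $N$ periods contains $[N/m]$ non-overlapping totals, where $[\cdot]$ is the integer part, and $N-m+1$ overlapping ones. Overlapping aggregation (OA) thus supplies up to $m$ times as many observations as non-overlapping aggregation (NOA), although they are strongly dependent.

Rostami-Tabar et al. (2021) derived the mean squared error (MSE) of Single Exponential Smoothing (SES) under both approaches, for ARMA(1,1) demand and finite $N$. They considered the expressions too complex to compare by proof, and averaged them over regions of the parameter space. For negatively autocorrelated demand, they report improvements on non-aggregation of up to 34% for OA and 32% for NOA. They recommend OA when the autocorrelation is negative or oscillating, and list higher-order processes and other forecasting methods as open directions.

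Such averages leave open how much can be gained from overlap for a particular item, and how much can be lost. We study these questions with the same starting values and with optimised smoothing constants. For $N\ge 2m$, we obtain four results.

1) For ARMA(1,1) demand with $m$ dividing $N$, overlap reduces the MSE by a factor of at most $9/4$. Under negative autocorrelation the factor is at most $5/3$. Both constants are sharp.

2) For arbitrary stationary demand with $m$ dividing $N$, the sharp factor is $1/\sin^2(\pi/m)$ when $m\ge12$. It does not decrease as the history grows. The loss from overlap is a factor below 4 for every $m$.

3) When $m$ does not divide $N$, there is no bound in either direction over AR(2) demand. For some $m$ and $N$, AR(1) demand with oscillating autocorrelation already makes OA arbitrarily worse than NOA.

4) If SES is replaced by arbitrary weighted averages and the history is unlimited, the sharp factor over stationary demand is $m^2$.

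Section 2 discusses earlier work. Section 3 gives the assumptions and the theorems, Section 4 illustrates them, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Research background

The classical literature compares optimal forecasts from non-overlapping totals with optimal forecasts from the original series (Amemiya & Wu, 1972; Tiao, 1972). Grigoryeva and Ortega (2012) added the effect of parameter estimation. In supply chain forecasting, Nikolopoulos et al. (2011) gave empirical evidence in favour of NOA. Rostami-Tabar et al. (2013, 2014) analysed it under SES for first-order ARMA processes and an infinite history. These studies do not compare the two types of aggregation.

Overlap has a known benefit in variance estimation, where overlapping batch means have asymptotically two thirds of the variance of non-overlapping ones (Meketon & Schmeiser, 1984). Boylan and Babai (2016) compared the two types of aggregation for independent, identically distributed demand, and favoured overlap except for short histories. Rostami-Tabar et al. (2023) compared and combined the approaches empirically.

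The closest work is Rostami-Tabar et al. (2021), whose model and covariance formula we use. We know of no earlier bound on the ratio of the two optimised MSEs, either over ARMA(1,1) demand or over all stationary demand.

## 3. Comparative accuracy under a finite demand history

Let $d_t$ be weakly stationary, with mean zero without loss of generality. Fix $m\ge2$ and $N\ge2m$, and put $n=[N/m]$ and $r=N-m$. Having observed $d_{t-N},\dots,d_{t-1}$, we forecast

$$X_t=d_t+\dots+d_{t+m-1}.$$

SES applied to $k+1$ values, with smoothing constant $1-q$ and the oldest value as initial forecast, has weight polynomial

$$W_{k,q}(z)=(1-q)\sum_{j=0}^{k-1}q^jz^j+q^kz^k. \tag{1}$$

With $L$ the lag operator, the two forecasts are

$$F_{OA}=W_{r,q}(L)X_{t-m},\qquad F_{NOA}=W_{n-1,p}(L^m)X_{t-m}. \tag{2}$$

These are equations (19) and (12) of Rostami-Tabar et al. (2021), with $q=1-\beta_O$ and $p=1-\beta_N$. Let $MSE^*_{OA}$ and $MSE^*_{NOA}$ be the minima of the MSEs over $q,p\in[0,1]$. By continuity, excluding a zero smoothing constant gives the same infima. Define

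$$R=MSE^*_{NOA}/MSE^*_{OA}.$$

Let $\nu$ be the spectral measure of $X_t$ on the unit circle. Then

$$MSE_{OA}(q)=\int|E_q|^2\,d\nu,\qquad MSE_{NOA}(p)=\int|K_p|^2\,d\nu, \tag{3}$$

where

$$E_q(z)=1-z^mW_{r,q}(z),\qquad K_p(z)=(1-z^m)G_p(z^m),\qquad G_p(\zeta)=\sum_{k=0}^{n-1}p^k\zeta^k. \tag{4}$$

The measure $\nu$ is $|B|^2$ times the spectral measure of demand, where $B(z)=1+z+\dots+z^{m-1}$.

In examples we may take $\nu$ to be any finite sum of atoms, each shared equally between a point and its conjugate. To realise it, move the atoms slightly off the zeros of $B$ and divide their masses by $|B|^2$. Then replace each atom by an independent AR(2) component whose roots approach the circle. An atom at $-1$ needs only an AR(1) component. The autocovariances of the resulting totals converge to those of $\nu$. Both optimised MSEs converge too, since each is a continuous function of finitely many autocovariances.

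### 3.1. ARMA(1,1) demand

Let $d_t=\phi d_{t-1}+\epsilon_t-\theta\epsilon_{t-1}$, where $|\phi|<1$, $|\theta|\le1$ and $\epsilon_t$ is white noise of variance $\sigma^2>0$. Define

$$\lambda_n=\min_{0\le p\le1}\left\{1+\frac{2(1-p)(1-p^{2n-2})}{1+p}+p^{2n-2}\right\}. \tag{5}$$

We have $\lambda_2=5/3$, and taking $p=2/3$ shows that $\lambda_n\le5/3$ for all $n\ge2$. Also $\lambda_n\ge1$ and $\lambda_n\to1$.

**Theorem 1.** *Let demand be ARMA(1,1), and let $N=nm$ with $m,n\ge2$.*

*(i) The supremum of $R$ over $m,n,\phi,\theta$ is $9/4$.*

*(ii) For each $n$, the supremum of $R$ over $m$ and the negatively autocorrelated region $0\le\phi<\theta\le1$ is $\lambda_n$.*

The proof is in Appendix A.

### 3.2. Arbitrary stationary demand

Define

$$\kappa_n=\max_{0\le p\le1}\left(\frac{1+p}{1+p^n}\right)^2. \tag{6}$$

Then $\kappa_3=16/9$, $\kappa_n<4$ and $\kappa_n\to4$.

**Theorem 2.** *Let demand be weakly stationary, and let $N=nm$ with $m,n\ge2$.*

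*(i) $MSE^*_{OA}\le\kappa_n\,MSE^*_{NOA}$. The constant is best possible for every $m$ and every odd $n$.*

*(ii) If $m\ge12$, then*

$$MSE^*_{OA}\ge\sin^2(\pi/m)\,MSE^*_{NOA}. \tag{7}$$

*The constant is best possible for every such $m$ and every $n$, even within AR(2) demand. If $m\le11$, then (7) holds with $1/45$ in place of $\sin^2(\pi/m)$.*

The two parts are proved in Appendices B and C. The proof of (ii) gives an explicit rule that does not depend on the demand process. Given $q$, take $p=0$ if $q^r\le1/4$, and $p=q^{r/n}$ otherwise. The stated inequality then holds between $MSE_{OA}(q)$ and $MSE_{NOA}(p)$.

### 3.3. Histories with an incomplete bucket

The divisibility assumption in Theorems 1(i) and 2 cannot be removed.

**Theorem 3.** *Suppose that $N>2m$ and that $m$ does not divide $N$. Over AR(2) demand, $\inf R=0$ and $\sup R=\infty$.*

*Suppose also that $m$ is odd and that $N$ and $n$ have opposite parity. For AR(1) demand with $\phi\to-1$, we have $R\to\infty$ if $N$ is even and $R\to0$ if $N$ is odd.*

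*Proof.* An average of points on the unit circle equals 1 only if every point with positive weight equals 1. Suppose $|z|=1$ and $z^m\ne1$. The latest total has positive weight unless the smoothing constant is zero. Hence $E_q(z)=0$ exactly when $q=1$ and $z^N=1$. Likewise, $K_p(z)=0$ exactly when $p=1$ and $z^{nm}=1$.

Since $nm<N<2nm$, an atom at $e^{2\pi i/N}$ gives $MSE^*_{OA}=0<MSE^*_{NOA}$. An atom at $e^{2\pi i/(nm)}$ gives the reverse. For odd $m$, an atom at $-1$ gives $MSE^*_{OA}=0$ exactly when $N$ is even, and $MSE^*_{NOA}=0$ exactly when $n$ is even. Approximating these atoms by autoregressions proves the claims. ∎

### 3.4. Other weighted averages

By an *overlapping average* we mean a forecast $\sum_{j\ge m}a_jX_{t-j}$, with $a_j\ge0$ and $\sum a_j=1$. It is a *non-overlapping average* if $a_j=0$ unless $m$ divides $j$. Overlapping averages include moving averages of totals and convex combinations of the two forecasts in (2). In this subsection only, the history is unlimited.

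**Theorem 4.** *For every overlapping average there is a non-overlapping average whose MSE is at most $m^2$ times as large, for every weakly stationary demand. For each $m\ge2$ the constant is best possible, even if the non-overlapping weights may depend on the demand process.*

The proof is in Appendix D.

## 4. Numerical examples and discussion

Table 1 gives some values of the constants.

| $n$ | $\lambda_n$ | $\kappa_n$ | | $m$ | $1/\sin^2(\pi/m)$ |
|---|---|---|---|---|---|
| 2 | 1.67 | 1.46 | | 12 | 14.9 |
| 3 | 1.51 | 1.78 | | 24 | 58.7 |
| 5 | 1.35 | 2.20 | | 52 | 274.3 |

Table 1: Constants in Theorems 1 and 2. Sharpness of $\kappa_n$ is claimed only for odd $n$.

Consider first $m=12$, $N=24$, $\phi=0$ and $\theta=1$, and write $V=\operatorname{var}X_t$. Appendix A gives $MSE^*_{NOA}=5V/3$. If $w_0,\dots,w_{12}$ are the OA weights, direct expansion gives

$$MSE_{OA}/V=1+w_0+\sum_jw_j^2-w_0w_{12}.$$

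This is just below $1.2$ at $\beta_O=0.1$. Overlap therefore reduces the MSE by at least 28% for this process, against a limit of 40% over the whole negatively autocorrelated region.

Next take $m=7$ and AR(1) demand with $\phi\to-1$. For $N=21$, the ratio $R$ tends to about $1.70$. For $N=24$ it tends to infinity, and for $N=29$ it tends to zero. The autocorrelation is the same in all three cases, so it cannot by itself determine the better type of aggregation.

The extreme case of (7) is a regular cycle whose period slightly exceeds $m$. OA can interpolate between lags $m$ and $m+1$, whereas NOA can use only multiples of $m$. The extreme case of Theorem 2(i) has a strong, slowly changing seasonal pattern. This forces OA to rely on a single total, while NOA can still average.

### 4.1. Operational rules

Two rules follow for optimised constants.

First, OA can be protected by discarding the oldest $N-nm$ observations. This leaves NOA unchanged, so Theorem 2(i) caps the loss from choosing OA at a factor below 4 for any stationary demand. Without trimming there is no cap, although trimming may also give up a gain.

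Second, for negatively autocorrelated ARMA(1,1) demand and complete buckets, (5) gives a history length beyond which overlap has little to offer. Once $\lambda_n\le1+\varepsilon$, NOA is within a factor $1+\varepsilon$ of OA at every horizon.

## 5. Implications, conclusion and future work

For histories of at least two complete buckets, the gain from overlap has a sharp limit of $9/4$ under ARMA(1,1) demand. Under general stationary demand the limit grows like $m^2/\pi^2$, while the possible loss stays below 4. Conclusions drawn from first-order models therefore need not carry over even to AR(2) demand. An incomplete bucket removes both general bounds.

These are worst-case results. The extremal examples approach the boundary of stationarity or invertibility, and we make no empirical claim about how often similar series occur. The following questions remain open.

- We have not determined the best constant in Theorem 2(ii) for $m\le11$. For $3\le m\le11$, Appendix C places the supremum of $R$ between $1/\sin^2(\pi/m)$ and 45.
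- We have not determined the best constant in Theorem 2(i) for even $n$, or within ARMA(1,1) demand.
- Our smoothing constants are optimised for the true process. Estimating them from the history may change the comparison.

## Appendix A: Proof of Theorem 1

Let $V=\operatorname{var}X_t$. Let $\gamma_1$ be the lag-one autocovariance of demand, which has the sign of $\phi-\theta$. Summing $\gamma_k=\gamma_1\phi^{k-1}$ gives equation (E3) of Rostami-Tabar et al. (2021):

$$\operatorname{cov}(X_t,X_{t-m-j})=\Gamma\phi^j\quad(j\ge0),\qquad\Gamma=\gamma_1B(\phi)^2.$$

**A lower bound for OA.** Write $F_{OA}=\sum_{j=0}^rw_jX_{t-m-j}$, and put $W=\sum w_j\phi^j$ and $\widetilde W=\sum w_j\phi^{r-j}$. The reflected sum $\sum w_jX_{t+j}$ has the same variance as $F_{OA}$, and its covariance with $F_{OA}$ is $\Gamma W^2$. The Cauchy–Schwarz inequality gives $\operatorname{var}F_{OA}\ge|\Gamma|W^2$. Reversing the order of the weights preserves the variance, so

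$$MSE_{OA}(q)\ge V-2\Gamma W+|\Gamma|\max(W^2,\widetilde W^2). \tag{A1}$$

If $\Gamma\ge0$, this is at least $V-\Gamma$. Since $MSE_{NOA}(0)=2(V-\Gamma)$, we get $R\le2$. From now on assume $\Gamma<0$, and put $\rho=|\Gamma|/V$ and $f=\phi^m$.

**The MSE of NOA.** The non-overlapping totals have autocorrelation $-\rho f^{k-1}$ at lag $k\ge1$. Their spectral density at zero is non-negative, so $2\rho\le1-f$.

The NOA weights are $v_k=(1-p)p^{k-1}$ for $1\le k<n$, and $v_n=p^{n-1}$. Geometric summation gives

$$e_k:=v_k-\sum_{i=1}^{n-k}v_iv_{i+k}=\frac{1-p}{1+p}\left(p^{k-1}-p^{2n-k-1}\right)\quad(k<n),$$

and $\sum v_k^2=e_1+p^{2n-2}$. Thus $e_1\ge\dots\ge e_{n-1}\ge0$, and

$$\frac{MSE_{NOA}(p)}V=1+e_1+p^{2n-2}+2\rho\left[\sum_{k=1}^{n-1}e_kf^{k-1}+(pf)^{n-1}\right]. \tag{A2}$$

If $f\ge0$, then $2\rho\sum e_kf^{k-1}\le e_1$. Hence

$$MSE^*_{NOA}/V\le\lambda_n+2\rho f^{n-1}. \tag{A3}$$

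**Case 1: $\phi\ge0$.** Here $W\ge\phi^r=f^{n-1}$, so (A1) gives $MSE^*_{OA}/V\ge1+2\rho f^{n-1}$. With (A3), this gives $R\le\lambda_n$.

**Case 2: $\phi<0$ and $r$ even.** Formula (1) gives $W\ge0$, so $MSE^*_{OA}\ge V$.

If $m$ is even, then $f>0$ and (A3) gives $R\le5/3+(1-f)f<2$.

Otherwise $m$ and $n$ are both odd, $-1<f<0$ and $2\rho\le2$. For $n=3$, taking $p=1/2$ in (A2) gives

$$R\le\frac{11}8+2\left(\frac5{16}+\frac f8+\frac{f^2}4\right)\le\frac94.$$

For $n\ge5$, take $p=0.6$. The alternating sum in (A2) lies between 0 and $e_1\le1/4$. Therefore $R\le1+3/4+0.6^8+2(0.6)^4<9/4$.

**Case 3: $\phi<0$ and $r$ odd.** Put $g=|\phi|$, $\tau=g^r$ and $Q=q^r$. Then

$$W=\frac{(1-q)(1+Q\tau)}{1+qg}-Q\tau,\qquad\widetilde W=Q-\frac{(1-q)g(Q+\tau)}{q+g}.$$

Since $\tau(Q+\tau)\le1+Q\tau$ and $g(1+qg)\le q+g$, we have $W\ge-\tau\widetilde W$. By (A1),

$$MSE_{OA}(q)/V\ge1-2\rho\tau\widetilde W+\rho\widetilde W^2\ge1-\rho\tau^2.$$

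As $MSE_{NOA}(1)/V=2(1-\rho\tau)$, it follows that $R\le2$.

**Sharpness in (i).** Take $m$ odd, $n=3$ and a unit atom at $-1$, which is the limit of AR(1) demand as $\phi\to-1$. Then

$$K_p(-1)=2(1-p+p^2),\qquad E_q(-1)=\frac{2(1+q^{2m+1})}{1+q}.$$

The minimum of $|K_p(-1)|^2$ is $9/4$. The minimum of $|E_q(-1)|^2$ tends to 1 as $m\to\infty$.

**Sharpness in (ii).** Take $\phi=0$ and $\theta=1$, so that $X_t=\epsilon_{t+m-1}-\epsilon_{t-1}$. Then $V=2\sigma^2$, $\rho=1/2$ and $f=0$, and (A2) gives $MSE^*_{NOA}=\lambda_nV$. Since $\operatorname{var}F_{OA}\le4\sigma^2\sum w_j^2$,

$$MSE_{OA}(q)/V\le1+w_0+2\sum w_j^2\le1+3\max_jw_j.$$

With $q=1-r^{-1/2}$, the right side tends to 1 as $m\to\infty$. ∎

## Appendix B: Proof of Theorem 2(i)

Let $|\zeta|=1$ and $0\le p<1$. Put $P=p^n$, $y=|1-\zeta|^2/4\le1$ and $D=|G_1(\zeta)|^2\le n^2$. Then

$$|G_p(\zeta)|^2=\frac{(1-P)^2+4PyD}{(1-p)^2+4py}.$$

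We claim that

$$(1+p)^2|G_p(\zeta)|^2\ge(1-P)^2+4PD. \tag{B1}$$

After clearing the denominator, the difference between the two sides is

$$4(1-y)\left[p(1-P)^2-PD(1-p)^2\right].$$

This is non-negative, because the arithmetic–geometric mean inequality gives $(1-P)/(1-p)\ge np^{(n-1)/2}$. By continuity, (B1) also holds at $p=1$.

Since $N=nm$, we have $E_0=K_0$ and $E_1=K_1$. Put $\zeta=z^m$, multiply (B1) by $|1-\zeta|^2$ and integrate. This gives

$$(1+p)^2MSE_{NOA}(p)\ge(1-P)^2MSE_{OA}(0)+4P\,MSE_{OA}(1)\ge(1+P)^2MSE^*_{OA},$$

which proves the bound.

For sharpness, let $n$ be odd. Give $\nu$ mass 1 at $z_0=e^{\pi i/m}$ and mass $M$ at $z_1=e^{2\pi i/m}$. Then $K_p(z_1)=0$ and $K_p(z_0)=2(1+p^n)/(1+p)$, so $MSE^*_{NOA}=4/\kappa_n$.

For $0<q<1$, lag $m+1$ has positive weight in the OA forecast, so $\operatorname{Re}E_q(z_1)>0$. Also $MSE_{OA}(0)=4$. As $M\to\infty$, the optimal values of $q$ can therefore accumulate only at 0 and 1. Since $E_0(z_0)=E_1(z_0)=2$, we obtain $MSE^*_{OA}\to4$. ∎

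## Appendix C: Proof of Theorem 2(ii)

Put $c=1/\sin(\pi/m)$. For each $q$ we show that the value of $p$ given in Section 3.2 satisfies $|K_p|^2\le c^2|E_q|^2$ on the whole circle if $m\ge12$, and $|K_p|^2\le45|E_q|^2$ if $m\le11$. Integration then gives the bounds.

For $q\in\{0,1\}$ we have $K_p=E_q$. If $z^m=1$, then $K_p(z)=0$. By conjugate symmetry we may therefore assume that $0<q<1$, that $z=e^{-2ix}$ with $0<x\le\pi/2$, and that $B=B(z)\ne0$. Put

$$\beta=1-q,\quad s=q/\beta,\quad Q=q^r,\quad v=1-z,\quad Y=1-Qz^N,\quad Z=B+sY.$$

Summing the series in (1) gives

$$E_q=\frac{vZ}{1+sv},\qquad K_p=vB\,G_p(z^m),\qquad|1+sv|^2=1+\frac{s^2}q|v|^2. \tag{C1}$$

**Lemma.** *The following inequalities hold.*

*(a) $|B|\sin x\le\beta|B+s|$.*

*(b) $|B|\le(q+\beta c)|B+s|$.*

*(c) $s\le(1+0.4\beta m)|B+s|$.*

*(d) $-\operatorname{Re}B\le0.22m-0.28$ and $|B|-\operatorname{Re}B\le0.75m$.*

*Proof.* With $\alpha=(m-1)x$,

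$$B=\frac{\sin mx}{\sin x}e^{-i\alpha},\qquad\operatorname{Re}B=\frac12+\frac{\sin((2m-1)x)}{2\sin x}.$$

The imaginary part of $e^{ix}(1+s/B)$ is $(1+s)\sin x$. Since $1+s=1/\beta$, this proves (a). Also $s\le|B+s|-\operatorname{Re}B$, so (c) follows from (a) once we show that

$$-\operatorname{Re}B\le0.4m|B|\sin x. \tag{C2}$$

Suppose first that $x>\pi/m$. Then $m\ge3$ and $1/\sin x\le c\le0.4m$. This gives (C2), and with (a) it gives (b). It also gives $|B|\le0.4m$ and $-\operatorname{Re}B\le0.2m-0.5$, hence (d).

Now suppose that $x<\pi/m$. Then $B=|B|e^{-i\alpha}$ and $|B|\le1/\sin x$. From $\sin x\ge x(1-x/\pi)$ we get $\alpha\le m\sin x$. We use the elementary bounds

$$-\cos\xi\le0.4\xi,\qquad1-\cos\xi\le0.75\xi,\qquad-\sin\xi\le0.22\xi\qquad(\xi\ge0).$$

The first gives (C2), and the second gives the second part of (d). The third gives

$$-\operatorname{Re}B\le0.22\,\frac{m(m-1/2)}{m-1}-\frac12\le0.22(m+1)-\frac12,$$

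which is the first part of (d).

It remains to prove (b). If $\alpha\le\pi/2$, then $\operatorname{Re}B\ge0$, and (b) follows from $q+\beta c\ge1$. Otherwise put $A=|B+s|/|B|$ and $\eta=\pi/m-x$. Then $\pi-\alpha=\pi/m+(m-1)\eta$ lies in $(\pi/m,\pi/2)$. Since $|B+s|\ge|\operatorname{Im}B|$ and the sine is concave on this interval,

$$A\ge\sin\alpha\ge\frac1c+\left(1-\frac1c\right)\frac{(m-1)\eta}{\pi/2-\pi/m}\ge\frac1c+(c-1)\eta.$$

The last step uses $(m-1)/c\ge2-2/m\ge\pi/2-\pi/m$. By (a), we also have $\beta A\ge\sin x\ge1/c-\eta$. Adding $c-1$ times this inequality to the previous one gives $(q+\beta c)A\ge1$. ∎

**Case 1: $Q\le1/4$, so that $p=0$.** The function $\psi(Q)=Q(1+0.4\ln(1/Q))$ is increasing on $(0,1]$, and $\psi(1/4)<0.39$. Since $\beta m\le\ln(1/Q)$, part (c) gives

$$|Z|\ge|B+s|-sQ\ge(1-\psi(Q))|B+s|.$$

Using (C1), parts (a) and (b), and $|v|=2\sin x$, we obtain

$$\frac{|K_0|^2}{|E_q|^2}=\frac{|B|^2+(s^2/q)|Bv|^2}{|Z|^2}\le\frac{(q+\beta c)^2+4q}{(1-\psi(Q))^2}. \tag{C3}$$

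For $m\le11$ we have $c<3.55$, so (C3) is at most $(c^2+4)/0.61^2<45$.

For $m\ge12$ we have $1/c<0.26$. The numerator in (C3) is then at most $c^2U(q)$, where

$$U(q)=(\beta+0.26q)^2+4(0.26)^2q=1-1.2096q+0.5476q^2.$$

It suffices to show that $U(q)\le(1-\psi(Q))^2$.

If $q\ge0.89$, convexity gives $U(q)\le\max\{U(0.89),U(1)\}<0.358<0.61^2$.

If $q\le0.89$, then

$$\psi(Q)\le\psi(q^{12})=q\cdot q^{11}(1+4.8\ln(1/q))\le0.44q,$$

because $q^{11}(1+4.8\ln(1/q))$ is increasing and is below $0.433$ at $q=0.89$. In this range, $(1-0.44q)^2-U(q)=0.3296q-0.354q^2\ge0$, as required.

**Case 2: $Q>1/4$, so that $p=Q^{1/n}$.** We first bound $h=|B|/|Z|$.

Let $\Lambda(Q)=(1-Q^2)/\ln(1/Q)=\int_0^2Q^\xi d\xi$. Then $\Lambda(1/4)>0.676$. Jensen's inequality for the density $\xi/2$ on $[0,2]$ gives $\Lambda'(Q)\ge2Q^{1/3}>1$ for $Q\ge1/4$. Hence $\Lambda(Q)\ge0.426+Q$.

Put $y=\ln(1/q)$. Since $s=1/(e^y-1)\ge1/y-1/2$ and $r\ge m$,

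$$s(1-Q^2)\ge(0.426+Q)m-\tfrac12(1-Q^2).$$

By (d),

$$1.6Q|B|-2\operatorname{Re}B\le1.2Qm+(2-1.6Q)(0.22m-0.28).$$

Subtracting, and using $m\ge2$, we find

$$
\begin{aligned}
\Delta&:=s(1-Q^2)+2\operatorname{Re}B-1.6Q|B|\\
&\ge(0.152Q-0.014)m+0.06-0.448Q+0.5Q^2\\
&\ge0.032-0.144Q+0.5Q^2>0.
\end{aligned}
$$

Therefore $|B+s|^2-(sQ+0.8|B|)^2=0.36|B|^2+s\Delta>0$. It follows that $|Z|\ge0.8|B|$, that is,

$$h\le5/4. \tag{C4}$$

We also have $h\le m/\ell$, where $\ell=s(1-Q)$. For $\ell\le0.8m$ this follows from (C4). For $\ell>0.8m$, part (d) and $|B|\le m$ give

$$|Z|\ge\operatorname{Re}B+\ell\ge|B|+(\ell-0.75m)\ge|B|\ell/m.$$

Now $G_p(1)=(1-Q)/(1-p)$, $1/s\le y/q$ and $1-p\ge\sqrt p\,\ln(1/p)=\sqrt p\,ry/n$. Consequently

$$h\,G_p(1)\le\frac m{s(1-p)}\le\frac n{(n-1)q\sqrt p}. \tag{C5}$$

The choice of $p$ gives $Y=(1-pz^m)G_p(z^m)$. Moreover, $|1-pz^m|\ge\frac{1+p}2|1-z^m|$ and $s|Y|\le|Z|+|B|$. Substituting in (C1) and using (C4),

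$$\frac{|K_p|^2}{|E_q|^2}\le h^2G_p(1)^2+\frac{4(1+h)^2}{q(1+p)^2}\le h^2G_p(1)^2+\frac{20.25}{q(1+p)^2}. \tag{C6}$$

If $n=2$, then $G_p(1)=1+p\in[3/2,2]$. With $h$ replaced by $5/4$, the right side of (C6) is convex in $(1+p)^2$. It is therefore at most

$$\max\{3.52+9/q,\;6.25+5.07/q\}.$$

If $n\ge3$, then $p>4^{-1/3}>0.62$. By (C5), the right side of (C6) is at most

$$3.63/q^2+7.72/q.$$

Finally, $q>4^{-1/m}$. For $m\ge12$ this gives $q>0.89$, and both expressions are below $14<c^2$. For every $m\ge2$ it gives $q>1/2$, and both are below 30. This proves the bounds.

**Sharpness.** Let $m\ge3$ and $n\ge2$. Take a single atom at $z=e^{-2ix}$ and let $x\uparrow\pi/m$. Then $B\to0$ and $\alpha\to\pi-\pi/m$. Choose $q$ so that $s=-\operatorname{Re}B$, which is positive and tends to zero. Then $Q\to0$ and $|Z|\le|B|(\sin\alpha+Q)$, so (C1) gives

$$\frac{|E_q(z)|}{|1-z^m|}\le\sin\alpha+Q\longrightarrow\sin(\pi/m).$$

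On the other hand,

$$\min_p\frac{|K_p(z)|}{|1-z^m|}=\min_p|G_p(z^m)|\longrightarrow\min_pG_p(1)=1.$$

Approximating the atom by AR(2) demand gives $\sup R\ge c^2$. ∎

## Appendix D: Proof of Theorem 4

The construction is the classical first-return distribution of a random walk on a subgroup. We use Kac's (1947) formula: in a finite irreducible Markov chain, the mean return time to a state is the reciprocal of its stationary probability.

Let $J_1,J_2,\dots$ be independent, with $\Pr(J_i=j)=a_j$. Put $S_0=0$ and $S_k=J_1+\dots+J_k$, and let $T$ be the first $k\ge1$ for which $m$ divides $S_k$. Modulo $m$, the walk is irreducible on a subgroup of $\mathbb Z/m\mathbb Z$ and has the uniform stationary distribution there. Thus $\mathbb ET\le m$.

The distribution of $S_T$ defines a non-overlapping average. Telescoping as in Wald's identity, for $|z|=1$,

$$1-\mathbb Ez^{S_T}=\left(1-\mathbb Ez^{J_1}\right)\sum_{k\ge0}\mathbb E\left[z^{S_k}\mathbf 1_{\{T>k\}}\right].$$

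The sum has modulus at most $\mathbb ET\le m$. Squaring and integrating against $\nu$ proves the bound.

For sharpness, let $X_t$ be the sum of two independent components. The first has autocovariance $e^{-\varepsilon^2k^2}/(2\varepsilon^2)$ at lag $k$. The second has spectral mass $1/\varepsilon$ at $z_*=e^{2\pi i/(m+1)}$. Put

$$g_\varepsilon(k)=\frac{1-e^{-\varepsilon^2k^2}}{2\varepsilon^2}.$$

The overlapping forecast $X_{t-m-1}$ has MSE $2g_\varepsilon(m+1)\le(m+1)^2$. For a non-overlapping average, let $J$ and $J'$ be independent lags drawn from its weights. Its MSE is

$$\mathbb E\left[g_\varepsilon(J)+g_\varepsilon(J')-g_\varepsilon(|J-J'|)\right]+\varepsilon^{-1}\left|1-\mathbb Ez_*^J\right|^2. \tag{D1}$$

Since $g_\varepsilon$ is increasing, the bracket is at least $g_\varepsilon(\min(J,J'))\ge0$. It converges pointwise to $JJ'$ as $\varepsilon\to0$.

Suppose that, along a sequence $\varepsilon\to0$, some choice of weights keeps (D1) at most $M<m^2(m+1)^2$. Then $\Pr(J\ge k)^2g_\varepsilon(k)\le M$, so $\limsup\Pr(J\ge k)\le\sqrt{2M}/k$. The distributions of $J$ are therefore tight. Any subsequential limit satisfies $\mathbb Ez_*^J=1$, and so is supported on positive multiples of both $m$ and $m+1$. Fatou's lemma gives $M\ge(\mathbb EJ)^2\ge m^2(m+1)^2$, a contradiction.

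It remains to realise $X_t$ as the totals of a demand process. Delete small symmetric arcs around the zeros of $B$ from the spectral density of the first component. Since $B(z_*)\ne0$, the remaining measure divided by $|B|^2$ is finite, and is the spectral measure of a stationary demand. Every error filter has modulus at most 2. The deletion therefore lowers each MSE by at most four times the deleted mass, which can be made arbitrarily small. ∎
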